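\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Limits of stabilization by observability]{Limits of stabilization by observability for linear and bilinear systems in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ generate a contraction semigroup on $L^p(0,1)$, $1<p<\infty$, and let $B$ be an operator of norm at most one that satisfies, in time one and with constant $\delta$, the final-state observability inequality of Ammari, El Alaoui and Ouzahra. We study the decay rate that these assumptions guarantee for $\dot y=Ay+Bu$, in the worst case, as $\delta\to0$. For $1<p<2$ a small constant gain gives a rate of order $\delta^{p/(p-1)}$, and we construct transport systems for which no control of any kind improves this exponent. For $p\ge2$ the rate guaranteed by the best constant gain has order exactly $\delta^2$. For $p=2$ general controls do better: the sharp order is $\delta^{3/2}/\log(1/\delta)$. The optimal exponent for general controls is therefore discontinuous at $p=2$.
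\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our object is the control system
\begin{equation}\label{SL}
\dot y(t)=Ay(t)+Bu(t),\qquad y(0)=y_0\in X,
\end{equation}
where $A$ generates a $C_0$-semigroup of contractions $S(t)$ on a Banach space $X$. The feedback $u=-\mu y$, with gain $\mu>0$, turns it into
\begin{equation}\label{SF}
\dot y(t)=Ay(t)-\mu By(t),
\end{equation}
and the choice $u=vy$, with $v$ scalar, gives the bilinear system
\begin{equation}\label{SB}
\dot y(t)=Ay(t)+v(t)By(t).
\end{equation}
Writing $J$ for the duality map of $X$, we ask how much decay can be deduced from the observability inequality
\begin{equation}\label{obs}
\int_0^1\re\langle BS(t)y,J(S(t)y)\rangle\,dt\ge\delta\|S(1)y\|^2,\qquad y\in D(A).
\end{equation}

The passage from observability of the free motion to stability of the damped one goes back to Haraux \cite{Har} for bounded nonnegative damping in Hilbert space. See \cite{AT} for unbounded feedbacks and \cite{LLR} for small damping of indefinite sign. Reflexive spaces were treated in \cite{O17}. Ammari, El Alaoui and Ouzahra \cite{AEO} showed that, in any Banach space and for several classes of admissible unbounded operators, \eqref{obs} makes \eqref{SF} exponentially stable for small $\mu$. They assume a Lipschitz condition, called $(h_6)$, on $y\mapsto\langle By,J(y)\rangle$. When the other constants are fixed, their proof allows gains of order $\delta$ and gives a rate of order $\delta^2$. Desch--Schappacher operators on Hilbert spaces were then considered in \cite{EO}, and the Lipschitz condition is retained in the recent account \cite{O26}. For self-adjoint $B\ge0$ on a Hilbert space, Chorfi and Ouzahra \cite{CO} proved that all gains stabilize, and they gave an accretive $B$ for which one gain fails. We know of no earlier result that determines the rate guaranteed by \eqref{obs} for operators without a sign.

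We take $X=L^p(0,1)$ and $\|B\|\le1$, and we put $p'=p/(p-1)$. Condition $(h_6)$ is then automatic for $p\ge2$, but not for $p<2$. Assuming only \eqref{obs}, we obtain the following worst-case orders as $\delta\to0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & gain threshold & rate, best constant gain & rate, any control\\ \hline
$1<p<2$ & $\delta^{p'-1+o(1)}$ & $\delta^{p'+o(1)}$ & $\delta^{p'+o(1)}$\\
$p=2$ & $\delta$ & $\delta^2$ & $\delta^{3/2}/\log(1/\delta)$\\
$2<p<\infty$ & $\delta$ & $\delta^2$ & not determined
\end{tabular}
\end{center}
Thus for $p<2$ the rate $\delta^2$ is lost without $(h_6)$, and the elementary feedback of \cite{AEO} already has the best exponent among all controls. In Hilbert space it does not.

The exponent $p'$ has a simple origin. Suppose that a mode which the control cannot reach emits a signal of size $\tau$. It loses energy at a rate $\tau^p$, while it can contribute $\tau^{p-1}$ to \eqref{obs}. The difficulty is that \eqref{obs} must hold for \emph{every} initial state, and a perturbation of size $r\gg\tau$ with the wrong sign contributes about $-r^{p-1}$. In Hilbert space this obstruction cannot be removed, and we use it to prove the faster rate. For $p<2$ we remove it by building a system that detects its own perturbations, at all scales, and converts each of them into a larger positive contribution. One ingredient is borrowed from coding theory: a delay line whose taps have distinct differences, as in self-orthogonal convolutional codes \cite{Mas,RB}.

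Section 2 contains the definitions and the sufficient condition, followed by the construction for $p<2$ and the Hilbert space theorem. Section 3 deals with bilinear systems and gives the example that settles constant gains for $p\ge2$.

\section{The main results}

\subsection{Preliminaries on observability in $L^p$}

The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The letters $c,C$ denote positive constants that depend only on $p$, and $a\asymp b$ means $ca\le b\le Ca$. With $j(z)=|z|^{p-2}z$, the duality map of $L^p$ is given by
$$\langle z,J(y)\rangle=\|y\|^{2-p}\int z\,\overline{j(y)}.$$
Put $q=\min(p,2)$. It is classical (see \cite{XR}) that
\begin{equation}\label{hol}
\|J(x)-J(y)\|\le C\|x-y\|^{q-1}\qquad\text{for }\|x\|,\|y\|\le2.
\end{equation}

We call a pair $(A,B)$ \emph{$\delta$-observable} if it satisfies the following two assumptions.

\medskip
$(a_1)$ $A$ generates a $C_0$-semigroup of contractions $S(t)$ on $X$, and $B\in\mathcal L(X)$ with $\|B\|\le1$.

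\medskip
$(a_2)$ Inequality \eqref{obs} holds.

\medskip
Any bounded $B\neq0$ and any observation time can be brought to this normalization by scaling. Such pairs satisfy assumptions $(h_1)$--$(h_5)$ of \cite{AEO}, with the identity as observation operator. Denoting the growth bound by $\omega_0$, we attach three numbers to a pair.

\begin{itemize}
\item $\alpha(A,B)$ is the supremum of the $\alpha\ge0$ such that \eqref{SF} is exponentially stable for all $\mu\in(0,\alpha)$.
\item $\sigma(A,B)=\sup_{\mu>0}\big(-\omega_0(A-\mu B)\big)$.
\item $\Sigma(A,B)$ is the supremum of the $\sigma$ such that, for each $y_0$, some $u\in L^1_{\rm loc}([0,\infty);X)$ makes the mild solution of \eqref{SL} satisfy $\|y(t)\|=O(e^{-\sigma t})$.
\end{itemize}
Their infima over all $\delta$-observable pairs on $L^p(0,1)$ are denoted by $\alpha_p(\delta)$, $\sigma_p(\delta)$ and $\Sigma_p(\delta)$. These are the three columns of the table. Clearly $\sigma_p\le\Sigma_p$.

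The following sufficient condition is obtained by the argument of \cite{AEO}, with \eqref{hol} in place of $(h_6)$. It includes operators of Miyadera--Voigt type. Here $X_1$ is $D(A)$ with the graph norm.

\begin{proposition}\label{suff}
Let $X$ be an $L^p$ space, $1<p<\infty$, let $A$ generate a contraction semigroup on $X$, and let $0<\delta\le1$. Suppose that $B\in\mathcal L(X_1,X)$ satisfies \eqref{obs} and $\int_0^1\|BS(t)y\|\,dt\le\|y\|$ for $y\in D(A)$. Then
$$\omega_0(A-\mu B)\le-\mu\delta/8\qquad\text{for }0<\mu\le c\,\delta^{1/(q-1)}.$$
\end{proposition}

\begin{proof}
For $\mu\le1/8$, the operator $A-\mu B$ with domain $D(A)$ is a generator \cite[Corollary III.3.16]{EN}. Let $y_0\in D(A)$ be a unit vector, let $y$ solve \eqref{SF}, and put $x(t)=S(t)y_0$. Then
$$y(t)-x(t)=-\mu\int_0^tS(t-s)By(s)\,ds.$$
Apply $B\lambda(\lambda-A)^{-1}$, integrate the norm, and let $\lambda\to\infty$. Admissibility and Fatou's lemma give $\int_0^1\|B(y-x)\|\le\mu\int_0^1\|By\|$. Hence $\int_0^1\|By\|\le2$, $\int_0^1\|B(y-x)\|\le2\mu$, and $\|y-x\|\le2\mu$ on $[0,1]$. By the dissipativity of $A$, \eqref{hol} and \eqref{obs},
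$$\|y(1)\|^2\le1-2\mu\int_0^1\re\langle By,J(y)\rangle\,dt\le1-2\mu\delta\|x(1)\|^2+C\mu^q.$$
If $\|x(1)\|\ge1/2$ and $C\mu^{q-1}\le\delta/4$, we get $\|y(1)\|^2\le1-\mu\delta/4$. If $\|x(1)\|<1/2$, the same bound follows from $\|y(1)\|\le3/4$. Density of $D(A)$ completes the proof.
\end{proof}

We need three elementary lemmas. In the first two, $1<p<2$ and
$$\psi(z)=\min(|z|^2,|z|^p).$$
This function increases with $|z|$ and satisfies
\begin{equation}\label{psi}
\psi(az)\le\max(|a|^2,|a|^p)\,\psi(z),\qquad\psi(z+w)\le4\psi(z)+4\psi(w).
\end{equation}

\begin{lemma}\label{energy}
Consider a measure on a finite set, of total mass at most $1$, which gives mass at least $1/2$ to a point $o$. If the function $x$ has mean value $1$, then
$$\int(|x|^p-1)\asymp\int\psi(x-1)\asymp\int\psi(x-x(o)).$$
\end{lemma}

\begin{proof}
The function $\tilde\psi(z)=|1+z|^p-1-p\re z$ is strictly convex, has a nondegenerate minimum equal to $0$ at the origin, and behaves like $|z|^p$ at infinity. So $\tilde\psi\asymp\psi$, which gives the first equivalence. The second follows from \eqref{psi} and the two bounds
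$$\psi(1-x(o))\le2\int\psi(x-1),\qquad\tilde\psi(1-x(o))\le2\int\tilde\psi(x-x(o)).$$
The first of these uses the mass of $o$, and the second is Jensen's inequality.
\end{proof}

The next lemma says that an antisymmetric signal on a constant background gives a positive reading, whatever its sign. It has no analogue for $p=2$.

\begin{lemma}\label{sensor}
For $\lambda,d\in\mathbb K$ put $G(\lambda,d)=1-\frac12\re\big[j(1+\lambda+d)+j(1+\lambda-d)\big]$. Then
$$G(\lambda,d)\ge c\,\mathbf 1_{\{|d|\ge1\}}-C\psi(\lambda)^{1/p'}.$$
\end{lemma}

\begin{proof}
Write $d=a+ib$, where we may assume $a\ge0$, and put $g(s)=s(s^2+b^2)^{(p-2)/2}$. Then $2G(0,d)=2-g(1+a)-g(1-a)$. For $a\le1$,
$$g(1+a)+g(1-a)\le(1+a)^{p-1}+(1-a)^{p-1}\le2.$$
The left side equals $2$ only for $d=0$, and it tends to $0$ uniformly as $|b|\to\infty$. For $a>1$ we have $g(a+1)-g(a-1)\le g(2)\le2^{p-1}<2$, because $g(s)/s$ decreases and so $g$ is subadditive on $[0,\infty)$. Hence $G(0,d)\ge0$ for all $d$, and $G(0,d)\ge c_0>0$ for $|d|\ge1/2$.

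Since $j$ is H\"older continuous, $G(\lambda,d)\ge G(0,d)-C_0|\lambda|^{p-1}$. Fix $\lambda_0\in(0,1/4]$ with $C_0\lambda_0^{p-1}\le c_0/2$. If $|\lambda|\ge\lambda_0$, then $|\lambda|^{p-1}\le C\psi(\lambda)^{1/p'}$ and we are done. If $|\lambda|<\lambda_0$ and $|d|\ge1/2$, then $G\ge c_0/2$. In the remaining case we use that $j$ is Lipschitz on $\{|z-1|\le3/4\}$. As $2/p'<1$, this gives $G\ge-C|\lambda|\ge-C|\lambda|^{2/p'}$.
\end{proof}

\begin{lemma}\label{interp}
Let $0<\kappa\le1$ and $\rho_s=\kappa s/n$ for $1\le s\le n$. For all scalars $z_s$,
$$\max_{1\le k\le n}\Big|\sum_{s=1}^nz_s\rho_s^{k-1}\Big|\ge\Big(\frac\kappa{4e}\Big)^n\max_s|z_s|.$$
\end{lemma}

\begin{proof}
One recovers $z_s$ by combining the $n$ sums with the coefficients of the Lagrange polynomial $\prod_{s'\ne s}(\zeta-\rho_{s'})/(\rho_s-\rho_{s'})$. The moduli of these coefficients add up to at most
$$\frac{(2n/\kappa)^{n-1}}{(s-1)!\,(n-s)!}\le\frac{(4n/\kappa)^{n-1}}{(n-1)!}\le(4e/\kappa)^n.\qedhere$$
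\end{proof}

\subsection{The limit of stabilization for $1<p<2$}

\begin{theorem}\label{thm1}
Let $1<p<2$. There is a constant $C$ such that, with $\Gamma(\delta)=\exp\big(C\sqrt{\log(1/\delta)}\big)$, the following holds for all sufficiently small $\delta>0$.
\begin{enumerate}
\item[(i)] There are a $\delta$-observable pair $(A,B)$ on $L^p(0,1)$ and a unit vector $y_0$ such that, for every $u\in L^1_{\rm loc}([0,\infty);X)$, the solution of \eqref{SL} satisfies
$$\|y(t)\|\ge\tfrac12\exp\big(-\delta^{p'}\Gamma(\delta)\,t\big),\qquad t\ge0.$$
\item[(ii)] There is a $\delta$-observable pair $(A,B')$ on $L^p(0,1)$ such that $\omega_0(A-\mu B')\ge0$ for every $\mu\ge\delta^{p'-1}\Gamma(\delta)$.
\end{enumerate}
Consequently,
$$c\,\delta^{p'}\le\sigma_p(\delta)\le\Sigma_p(\delta)\le\delta^{p'}\Gamma(\delta),\qquad c\,\delta^{p'-1}\le\alpha_p(\delta)\le\delta^{p'-1}\Gamma(\delta).$$
\end{theorem}

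\begin{proof}
The last assertion follows from (i), (ii) and Proposition \ref{suff}. The example will be a finite system of transport equations, coupled at the boundary by a matrix. Steps 1--4 construct and study this matrix.

\medskip
\emph{Step 1: the matrix.} We use a small number $\kappa\in(0,1/2]$, fixed in Step 2, and a large integer $N_0\ge2$, fixed in Step 4. Both depend only on $p$. For an integer $L$, taken large after these choices, put
\begin{gather*}
n=2L+1,\qquad N=N_0^L,\qquad t_i=2Ni^2+i\quad(1\le i\le N),\qquad\ell=t_N,\\
M=n+2\ell+2,\qquad\nu_l=\frac{2^{-L(l-1)}}{2L(\ell+5)}\quad(1\le l\le L+1),\qquad\nu=\nu_{L+1}.
\end{gather*}
The differences $t_i-t_{i'}$ with $i\ne i'$ are pairwise distinct. Indeed, as in \cite{ET}, the sum $t_i+t_{i'}$ determines $i+i'$ by reduction modulo $2N$, hence $i^2+i'^2$, hence $\{i,i'\}$.

A \emph{site} of mass $m$ is a pair of points, labelled $+$ and $-$, each of mass $m/2$. For $1\le l\le L$, \emph{level} $l$ consists of the following sites of mass $\nu_l$:
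\begin{itemize}
\item a delay line $(l,0),(l,1),\dots,(l,\ell)$;
\item a buffer $(l,*)$;
\item two sensors, numbered $2l-1$ and $2l$.
\end{itemize}
Level $L+1$ consists of one sensor, numbered $n$, of mass $\nu$. We write $m_s$ for the mass of sensor $s$. The sites have total mass at most $1/2$. Adding a point $o$ that carries the remaining mass, we obtain a finite probability space $\Omega$. Let $Y=L^p(\Omega)$, and let $Ex=\int x$, viewed also as a constant function.

Let $\Omega_0$ consist of $o$, the sensors, the buffers and the sites $(l,0)$, and let $E_0x$ be the mean value of $x$ over $\Omega_0$. We describe $x\in Y$ by the number $r=x(o)$ and by writing its two values on a site $a$ as
$$r+\lambda_a\pm d_a.$$

Let $P_i$ be the permutation operator which, in every level, first exchanges the contents of $(l,*)$ and $(l,t_i)$, and then moves the content of $(l,t)$ to $(l,t+1)$, modulo $\ell+1$. It preserves the labels $\pm$ and does not affect $o$ or the sensors. Put $P=\frac1N\sum_iP_i$. Then $\|P\|\le1$ and $EP=E$.

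Next put $\rho_s=\kappa s/n$ and
$$a_{ls}=\min\big((m_s/\nu_l)^{1/2},(m_s/\nu_l)^{1/p}\big).$$
We define $x'=Wx$ by $x'=x$ outside $\Omega_0$, and on $\Omega_0$ by
\begin{equation}\label{W}
\begin{gathered}
\lambda'_s=\rho_s\lambda_s\quad(1\le s\le n),\qquad\lambda'_{(l,0)}=\lambda'_{(l,*)}=0,\\
d'_{(l,0)}=\frac\kappa{n^2}\sum_{s=1}^na_{ls}\lambda_s,\qquad d'_{(l,*)}=0,\\
d'_{2l-1}=\kappa\,d_{(l,0)},\qquad d'_{2l}=\kappa\,d_{(l,*)},\qquad d'_n=4E_0x.
\end{gathered}
\end{equation}
The value $r'$ is determined by the requirement $E_0x'=E_0x$. The operator $W$ is linear, and $U=WP$ satisfies $EU=E$.

\medskip
\emph{Step 2: $U$ is almost a contraction.} Suppose $E_0x=1$ and put $I(x)=\int_{\Omega_0}\psi(x-x(o))$. On a site $a$ of mass $m$ we have
\begin{equation}\label{site}
\frac m2\max\big(\psi(\lambda_a),\psi(d_a)\big)\le\int_a\psi(x-r)\le4m\big(\psi(\lambda_a)+\psi(d_a)\big).
\end{equation}
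By \eqref{psi}, $\nu_l\psi(a_{ls}\lambda_s)\le m_s\psi(\lambda_s)\le2I(x)$. Since $|d'_{(l,0)}|\le\frac\kappa n\max_s|a_{ls}\lambda_s|$, it follows that
$$\sum_{l=1}^L\nu_l\psi(d'_{(l,0)})\le2L(\kappa/n)^pI(x)\le2\kappa^pI(x).$$
The sums $\sum_sm_s\psi(\lambda_s')$ and $\sum_{s<n}m_s\psi(d_s')$ are also at most $2\kappa^pI(x)$, and $m_n\psi(d'_n)\le16\nu$. Therefore
$$I(Wx)\le24\kappa^pI(x)+64\nu.$$
Apply Lemma \ref{energy} on $\Omega_0$ to $x$ and to $Wx$. If $\kappa$ is small enough in terms of $p$, we obtain $\|Wx\|^p\le\|x\|^p+C\nu$. Here $\|x\|^p\ge1/2$, and the multiples of vectors with $E_0x=1$ are dense in $Y$. Hence
\begin{equation}\label{gamma}
\|U\|\le e^\gamma,\qquad\gamma=C\nu.
\end{equation}
Since $M=e^{O(L)}$ and $\nu\le2^{-L^2}$, we may assume that $e^{2M\gamma}\le2$.

\medskip
\emph{Step 3: a perturbation produces many large readings.} Let $x\in Y$. We denote the coordinates of $U^kx$ by $r^{(k)},\lambda^{(k)}_a,d^{(k)}_a$. For the sensors, $\lambda_s^{(k)}=\rho_s^k\lambda_s$. Put
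$$\Psi=\max_sm_s\psi(\lambda_s),\qquad\Theta=40Nn^2\kappa^{-2}(4e/\kappa)^n.$$
A \emph{large reading at level $l$} is a pair $(s,k)$ such that $s$ is a sensor of level $l$, $0\le k<M$ and $|d_s^{(k)}|\ge2$. We claim:
\begin{equation}\label{claim}
\begin{gathered}
\text{if $l\le L$ and $\Psi\ge\Theta^2\nu_l$,}\\
\text{then there are at least $N$ large readings at level $l$.}
\end{gathered}
\end{equation}
No assumption is made on the initial content of the delay line.

For a sensor $s$ that attains $\Psi$, both $(m_s/\nu_l)|\lambda_s|^2$ and $(m_s/\nu_l)|\lambda_s|^p$ are at least $\Theta^2$. Hence $a_{ls}|\lambda_s|\ge\Theta$. For $k\ge1$ we have
$$d^{(k)}_{(l,0)}=\kappa n^{-2}\sum_sa_{ls}\lambda_s\rho_s^{k-1},$$
so Lemma \ref{interp} gives $k_0\in\{1,\dots,n\}$ with $|d^{(k_0)}_{(l,0)}|\ge40N/\kappa$.

Put $\theta_t=1-1/N$ if $t$ is one of the $t_i$, and $\theta_t=1$ otherwise. Then $\prod_t\theta_t\ge1/4$. For $k\ge1$ we have $d^{(k)}_{(l,*)}=0$, and consequently
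\begin{gather*}
d^{(k+1)}_{(l,t+1)}=\theta_t\,d^{(k)}_{(l,t)}\quad(0\le t<\ell),\\
d^{(k+1)}_{2l-1}=\kappa\,\theta_\ell\,d^{(k)}_{(l,\ell)},\qquad d^{(k+1)}_{2l}=\frac\kappa N\sum_{i=1}^Nd^{(k)}_{(l,t_i)}.
\end{gather*}
Fix $i$ and let $k=k_0+t_i$. Then $|d^{(k)}_{(l,t_i)}|\ge10N/\kappa$, and there are two possibilities.
\begin{itemize}
\item If $|d^{(k)}_{(l,t_{i'})}|<8/\kappa$ for all $i'\ne i$, then $(2l,\,k_0+t_i+1)$ is a large reading.
\item If $|d^{(k)}_{(l,t_{i'})}|\ge8/\kappa$ for some $i'\ne i$, then this signal travels to the end of the line, and $(2l-1,\,k_0+\ell+1+t_i-t_{i'})$ is a large reading.
\end{itemize}
All these times are less than $M$. As the differences $t_i-t_{i'}$ are distinct, different values of $i$ give different readings. This proves \eqref{claim}.

\medskip
\emph{Step 4: observability in discrete time.} Let $b\in Y$ be equal to $-m_s^{-1/p}$ on both points of sensor $s$, and to $0$ on the other sites, with $b(o)$ chosen so that $Eb=0$. Then $\|b\|\le3n$. Put
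$$B_0x=x(o)\,b,\qquad B_1x=B_0x+K(x-Ex),\qquad K=56nM/\eta,\quad\eta=\nu_1^2.$$
Note that $EB_1=0$. For $i=0,1$ let $F_i(x)=\re\int B_ix\,\overline{j(x)}$. By H\"older's inequality,
\begin{equation}\label{pen}
F_1(x)-F_0(x)\ge K\|x\|^{p-1}\big(\|x\|-|Ex|\big)\ge0.
\end{equation}
Since $j$ is multiplicative, we have for $r=x(o)\ne0$
\begin{equation}\label{F0}
F_0(x)=|r|^p\sum_{s=1}^nm_s^{1/p'}G(\lambda_s/r,d_s/r).
\end{equation}
We show that, with $\varepsilon=\frac12\nu^{1/p'}$,
\begin{equation}\label{disc}
\sum_{k=0}^{M-1}w_kF_1(U^kx)\ge\varepsilon\|x\|^p\qquad\text{for all }x\in Y\text{ and all }w_k\in[\tfrac14,1].
\end{equation}

Suppose first that $\|x\|\ge(1+\eta)|Ex|$. We have $|F_0(U^kx)|\le6n\|x\|^p$ for $k<M$. Using \eqref{pen}, and keeping its middle term only for $k=0$, we see that the sum is at least $(K\eta/8-6nM)\|x\|^p\ge\|x\|^p$.

In the other case we may assume, by homogeneity, that $Ex=1$ and $\|x\|\le1+\eta$. Lemma \ref{energy} and \eqref{site} give $\Psi\le C\eta$ and $\|x-1\|^p\le C\eta^{p/2}$. So for large $L$ we have $\Psi\le\nu_1$ and $\|x-1\|\le1/16$. By \eqref{W}, for $k\ge1$ the function $U^k1-1$ equals $\pm4$ on sensor $n$ and vanishes elsewhere. Hence, for $k<M$,
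$$\|U^kx-1\|\le2\|x-1\|+4\nu^{1/p}\le1/4.$$
As $o$ has mass at least $1/2$, it follows that $1/2\le|r^{(k)}|\le2$ and $|E_0U^kx|\ge1/2$. In particular $|d_n^{(k)}|=4|E_0U^kx|\ge2$ for $1\le k<M$, so level $L+1$ always has at least $N$ large readings.

Let $l$ be the least index in $\{1,\dots,L\}$ with $\Psi\ge\Theta^2\nu_l$, and let $l=L+1$ if there is none. By \eqref{claim} or by the last remark, level $l$ has at least $N$ large readings. Since $\Psi\le\nu_1$, we have $l\ge2$, and so $\Psi<\Theta^2\nu_{l-1}=\Theta^22^L\nu_l$. Moreover,
$$m_s\psi(\lambda_s^{(k)}/r^{(k)})\le4\cdot2^{-kp}\,\Psi.$$
Now \eqref{pen}, \eqref{F0} and Lemma \ref{sensor} give
\begin{align*}
\sum_{k=0}^{M-1}w_kF_1(U^kx)&\ge c_1N\nu_l^{1/p'}-C_1n\Psi^{1/p'}\\
&\ge\big(c_1N-C_1n(\Theta^22^L)^{1/p'}\big)\nu_l^{1/p'}\ge\big(c_1N-C_2^LN^{2/p'}\big)\nu_l^{1/p'}.
\end{align*}
The constants $c_1,C_1,C_2$ do not depend on $N_0$ or $L$. Because $2/p'<1$ and $N=N_0^L$, we can fix $N_0$ so large that the last bracket is at least $1$ for all $L\ge1$. Since $\nu_l\ge\nu$ and $\|x\|^p\le2$, this proves \eqref{disc}.

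\medskip
\emph{Step 5: the transport system.} Let $X=L^p(0,1;Y)$, which is linearly isometric to $L^p(0,1)$. Operators on $Y$ act pointwise on $X$. By \eqref{gamma}, $V=e^{-\gamma}U$ is a contraction. We claim that
\begin{equation}\label{discX}
\sum_{k=0}^{M-1}\re\langle B_1V^kz,J(V^kz)\rangle\ge\varepsilon\|z\|^2,\qquad z\in X.
\end{equation}
For every $z$ we have $\re\langle z-Ez,J(z)\rangle\ge\|z\|(\|z\|-\|Ez\|)\ge0$. So if $\|z\|\ge2\|Ez\|$, the sum is at least $(K/2-3nM)\|z\|^2\ge\|z\|^2$. Otherwise $\|V^kz\|\ge\|EV^kz\|\ge\frac12e^{-\gamma k}\|z\|$, and the numbers
$$w_k=e^{-p\gamma k}\big(\|V^kz\|/\|z\|\big)^{2-p}$$
lie in $[\frac14,1]$. The sum then equals $\|z\|^{2-p}\int_0^1\sum_kw_kF_1(U^kz(\zeta))\,d\zeta$, and \eqref{disc} applies.

Put
$$\Lambda=2(3n+2K),\qquad\delta_L=\frac\varepsilon{2M\Lambda},\qquad B=\frac{B_1}\Lambda,\qquad B'=B-\delta_LI.$$
Both $B$ and $B'$ have norm at most $1$. Both satisfy \eqref{discX} with $M\delta_L$ in place of $\varepsilon$. Let $A$ be the generator associated with
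$$\partial_ty=M\partial_\zeta y\quad(0<\zeta<1),\qquad y(1,t)=Vy(0,t).$$
Its semigroup is
$$(S(t)y)(\zeta)=V^ky(\zeta+Mt-k),\qquad k=\lfloor\zeta+Mt\rfloor.$$
It is contractive, and $S(k/M)=V^k$. Write $t=(\tau+k)/M$ with $0\le\tau<1$, and use \eqref{discX} with $z=S(\tau/M)y$. We get
$$\int_0^1\re\langle BS(t)y,J(S(t)y)\rangle\,dt\ge\delta_L\int_0^1\|S(\tau/M)y\|^2d\tau\ge\delta_L\|S(1)y\|^2,$$
and likewise for $B'$. Thus both pairs are $\delta_L$-observable.

\medskip
\emph{Step 6: a mode that no control reaches.} Let $f(y)=\int_0^1e^{\gamma\zeta}Ey(\zeta)\,d\zeta$, so that $\|f\|\le2$. From $EV=e^{-\gamma}E$ and $EB=0$ we obtain
$$f(S(t)y)=e^{-M\gamma t}f(y),\qquad f(By)=0.$$
Take $y_0=1$, for which $f(y_0)\ge1$. By the variation of constants formula, every solution of \eqref{SL} starting at $y_0$ satisfies $\|y(t)\|\ge\frac12e^{-M\gamma t}$. In particular,
$$\omega_0(A-\mu B')=\mu\delta_L+\omega_0(A-\mu B)\ge\mu\delta_L-M\gamma.$$

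The numbers $M$, $\Lambda$ and $1/\nu_1$ are $e^{O(L)}$, while $\nu=\nu_12^{-L^2}$. Hence
$$\delta_L=2^{-L^2/p'+O(L)},\qquad M\gamma=2^{-L^2+O(L)}.$$
Given a small $\delta$, let $L$ be the largest integer with $\delta_L\ge\delta$. Then $\delta>\delta_{L+1}$, so $\delta=2^{-L^2/p'+O(L)}$ and $L\le C\sqrt{\log(1/\delta)}$. Therefore $M\gamma\le\delta^{p'}\Gamma(\delta)$, for a suitable constant in $\Gamma$. This gives (i) and (ii).
\end{proof}

\subsection{The sharp rate in Hilbert space}

The exponent in Theorem \ref{thm1} tends to $2$ as $p\uparrow2$. At $p=2$ the exponent is smaller.

\begin{theorem}\label{thm2}
For all sufficiently small $\delta>0$,
$$\Sigma_2(\delta)\asymp\frac{\delta^{3/2}}{\log(1/\delta)}.$$
The lower bound holds for every $\delta$-observable pair on every Hilbert space.
\end{theorem}

Both bounds come from one scalar problem. On real $L^2(0,\infty)$ put
$$(\mathcal M\Phi)(r)=\int_{(r-1)_+}^r\Phi(s)\,ds,\qquad\varphi(r)=(1-r)_+,$$
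and
$$\mathcal E(\delta)=\min_\Phi\big(\|\varphi-\mathcal M\Phi\|^2+\delta\|\Phi\|^2\big).$$
This is a causal filtering problem of Wiener's type. We estimate it by the classical device of cutting off with an outer function. The facts on Hardy spaces that we use are in \cite[Chapter II]{Gar}.

\begin{lemma}\label{filter}
For small $\delta$ we have $\mathcal E(\delta)\asymp\sqrt\delta\,\log(1/\delta)$.
\end{lemma}

\begin{proof}
Allowing complex $\Phi$ does not change the minimum. Put $h=\sqrt\delta$. The Laplace transform turns $\mathcal M$ into multiplication by $m(s)=(1-e^{-s})/s$, and $\hat\varphi(s)=(1-m(s))/s$. On the imaginary axis $s=i\xi$ consider the probability measure $d\varrho=d\xi/(\pi(1+\xi^2))$. We have $|\hat\varphi|^2\le C/(1+\xi^2)$ everywhere, and $|\hat\varphi|^2\ge c/(1+\xi^2)$ where $|m|\le1/3$.

If $\xi=2\pi k+\tau$ with $|\tau|\le\pi$, then $|m|\asymp|\tau|/|k|$ for $k\ne0$, and $|m|\ge2/\pi$ for $k=0$. Consequently,
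\begin{equation}\label{dist}
\varrho\{|m|\le t\}\asymp\sum_{k\ge1}k^{-2}\min(1,kt)\asymp t\log(1/t),\qquad0<t\le1/3.
\end{equation}
On the set $\{|m|\le h\}$ we have $|\hat\varphi-m\hat\Phi|^2+h^2|\hat\Phi|^2\ge|\hat\varphi|^2/2$. Plancherel's theorem and \eqref{dist} give the lower bound.

The function $m$ is outer in the right half-plane, being a quotient of two functions with positive real part. Let $Q$ be the outer function with boundary modulus $\min(1,|m|/h)$ and $Q(1)>0$. Then $Q/m$ is outer, with boundary modulus at most $1/h$. So $\hat\Phi=\hat\varphi Q/m$ belongs to $H^2$ and defines $\Phi\in L^2(0,\infty)$. Since $\varrho$ is the Poisson measure at the point $1$,
\begin{align*}
\|\varphi-\mathcal M\Phi\|^2&\le C\int|1-Q|^2d\varrho\le2C(1-Q(1))\le2C\log\frac1{Q(1)}\\
&=2C\int_0^h\varrho\{|m|\le t\}\frac{dt}t,\\
h^2\|\Phi\|^2&\le C\int\min\Big(1,\frac{h^2}{|m|^2}\Big)d\varrho=2Ch^2\int_h^\infty\varrho\{|m|\le t\}\frac{dt}{t^3}.
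\end{align*}
By \eqref{dist}, both quantities are $O(h\log(1/h))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $\mathcal E=\mathcal E(\delta)$. By Lemma \ref{filter} it suffices to show that $\Sigma_2(\delta)\asymp\delta^2/\mathcal E$, and we may assume $\mathcal E\ge\delta$.

\medskip
\emph{Step 1: the upper bound.} The minimizer $\Phi_*$ satisfies $\mathcal M^*(\varphi-\mathcal M\Phi_*)=\delta\Phi_*$. Hence $g=(\varphi-\mathcal M\Phi_*)/\sqrt{\mathcal E}$ satisfies
$$\|g\|\le1,\qquad\langle\varphi,g\rangle=\sqrt{\mathcal E},\qquad\|\mathcal M^*g\|\le\sqrt\delta.$$
Put $\gamma=8\delta^2/\mathcal E$, which is $o(\delta)$. On the space $\mathbb K\oplus L^2(0,\infty)$, which is isometric to $L^2(0,1)$, consider the free system
$$\dot a=-\gamma a,\qquad\partial_tz+\partial_\zeta z=0,\qquad z(0,t)=\sqrt{2\gamma}\,a(t),$$
and the operator $B(a,z)=\frac12(0,ag+z)$, of norm at most $1$. If $R(t)$ denotes the right shift, the free motion is
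$$a(t)=e^{-\gamma t}a,\qquad z(t)=R(t)z+\sqrt{2\gamma}\,a\,e^{-\gamma(t-\zeta)}\mathbf 1_{\{\zeta<t\}}.$$
This semigroup is isometric, and $\|z(t)\|\ge\|z\|$. Note that $\int_0^1R(t)z\,dt=\mathcal Mz$ and $\int_0^1\mathbf 1_{\{\zeta<t\}}\,dt=\varphi(\zeta)$. Replacing the exponentials by $1$ causes an error $O(\gamma)$. So for $y=(a,z)$,
\begin{align*}
2\int_0^1\re\langle BS(t)y,S(t)y\rangle\,dt&\ge\sqrt{2\gamma\mathcal E}\,|a|^2-\sqrt\delta\,|a|\,\|z\|+\|z\|^2-C\gamma\|y\|^2\\
&\ge\tfrac72\delta|a|^2+\tfrac12\|z\|^2-C\gamma\|y\|^2\ge2\delta\|y\|^2
\end{align*}
when $\delta$ is small. The pair is thus $\delta$-observable. No control acts on $a$, so $\Sigma_2(\delta)\le\gamma=8\delta^2/\mathcal E$.

\medskip
\emph{Step 2: test states built from an adjoint orbit.} Now let $(A,B)$ be any $\delta$-observable pair on a Hilbert space $X$. We may assume that $X$ is complex, since complexification preserves \eqref{obs} and we can take real parts of controls. By continuity, \eqref{obs} holds on all of $X$. Put $T=2048\,\mathcal E/\delta^2$. We shall prove that
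\begin{equation}\label{weak}
\|S(T)^*f\|\le\tfrac12\|f\|+\int_0^T\|B^*S(t)^*f\|\,dt,\qquad f\in X.
\end{equation}
Let $\|f\|=1$ and $f_t=S(T-t)^*f$. We may assume that $\|f_0\|\ge1/2$.

By Sz.-Nagy's theorem \cite[Theorem I.8.1]{SNF}, there is a strongly continuous unitary group $\mathcal U(t)$ on a larger Hilbert space such that $S(t)=\Pi\,\mathcal U(t)|_X$ for $t\ge0$, where $\Pi$ is the orthogonal projection onto $X$. Put $\xi(\tau)=\mathcal U(-\tau)f_\tau$. For $\tau\le\tau'$,
$$\langle\xi(\tau'),\xi(\tau)\rangle=\langle f_{\tau'},S(\tau'-\tau)f_\tau\rangle=\|f_\tau\|^2,$$
so $\xi$ has orthogonal increments. Let $\beta$ be the Stieltjes measure of the continuous nondecreasing function $\tau\mapsto\|f_\tau\|^2$ on $[0,T]$. Its mass is at most $1$. The map $g\mapsto\int g\,d\xi$ extends from step functions to an isometry on $L^2(\beta)$. Define $I_t(g)=\Pi\,\mathcal U(t)\int_0^tg\,d\xi$. Since $\Pi\,\mathcal U(t)\xi(\tau)=S(t-\tau)f_\tau$ for $\tau\le t$, we have for $s\le t$
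\begin{equation}\label{I}
\begin{gathered}
\|I_t(g)\|^2\le\int_0^t|g|^2d\beta,\qquad I_t(\mathbf 1_{(s,t]})=f_t-S(t-s)f_s,\\
S(t-s)I_s(g)=I_t(g\mathbf 1_{[0,s]}).
\end{gathered}
\end{equation}

Choose a continuous, compactly supported $\Phi$ on $[0,\infty)$ with $\|\varphi-\mathcal M\Phi\|^2+\delta\|\Phi\|^2\le2\mathcal E$. Let $\tilde\Phi$ be its extension by $-1$ to the negative axis. For $0\le s\le T-1$ our test state is
$$x_s=f_s+I_s(\Phi(s-\cdot)).$$
By \eqref{I}, for $s\le t\le s+1$,
$$e_{s,t}:=S(t-s)x_s-f_t=I_t(\tilde\Phi(s-\cdot)).$$
Thus $\|e_{s,t}\|^2\le b(s):=\int_0^{s+1}\tilde\Phi(s-\tau)^2\,d\beta(\tau)$. By Fubini's theorem,
$$\int_0^{T-1}b(s)\,ds\le1+\|\Phi\|^2\le H:=3\mathcal E/\delta.$$

\medskip
\emph{Step 3: averaging the observability inequality.} We have
$$\|S(1)x_s\|^2\ge\tfrac12\|f_{s+1}\|^2-b(s)\ge\tfrac18-b(s).$$
With $e=e_{s,t}$, and using $\|B^*f_t\|\le1$, we also have
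\begin{align*}
\re\langle B(f_t+e),f_t+e\rangle&\le\|B^*f_t\|(1+\|e\|)+\|e\|^2+\re\langle Bf_t,e\rangle\\
&\le2\|B^*f_t\|+2b(s)+\re\langle Bf_t,e\rangle.
\end{align*}
Apply \eqref{obs} to $x_s$ and integrate over $s\in[0,T-1]$. This gives
\begin{equation}\label{avg}
\frac{\delta T}{16}\le3H+2\int_0^T\|B^*f_t\|\,dt+\int_0^T\|v_t\|\,dt,
\end{equation}
where $v_t=\int_{[t-1,t]\cap[0,T-1]}e_{s,t}\,ds$. For $1\le t\le T-1$, the definition of $\tilde\Phi$ shows that
$$v_t=I_t\big((\mathcal M\Phi-\varphi)(t-\cdot)\big).$$
By \eqref{I} and Fubini's theorem, $\int_1^{T-1}\|v_t\|^2dt\le2\mathcal E$. For the remaining $t$ we use $\|v_t\|\le\sqrt H\le H$. Hence $\int_0^T\|v_t\|\,dt\le\sqrt{2T\mathcal E}+2H$, and \eqref{avg} becomes
$$128\,\frac{\mathcal E}\delta\le(15+64)\frac{\mathcal E}\delta+2\int_0^T\|B^*f_t\|\,dt.$$
So the last integral is at least $1$, which proves \eqref{weak}.

\medskip
\emph{Step 4: the control.} We finish with the usual duality argument for weak observability inequalities (compare \cite{TWX}). The set
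$$\Big\{z-\int_0^TS(T-t)Bu(t)\,dt:\ \|z\|\le\tfrac12,\ \|u\|_{L^\infty(0,T;X)}\le1\Big\}$$
is convex and weakly compact, and its support function is the right side of \eqref{weak}. By the Hahn--Banach theorem it contains $S(T)y_0$ whenever $\|y_0\|\le1$. So for every $y_0$ there is a control with $\|u\|_\infty\le\|y_0\|$ and $\|y(T)\|\le\|y_0\|/2$. Repeating this on successive intervals of length $T$ gives
$$\Sigma(A,B)\ge\frac{\log2}T\ge c\,\delta^2/\mathcal E.\qedhere$$
\end{proof}

\section{Applications}

\subsection{Bilinear systems}

The switching control $v(t)=-\mu\mathbf 1_{\{By(t)\ne0\}}$ of \cite{AEO} reduces \eqref{SB} to \eqref{SF}. For $p<2$, no other bilinear control has a better worst-case exponent.

\begin{corollary}
Let $1<p<2$ and let $\delta$ be sufficiently small. For every $\delta$-observable pair on $L^p(0,1)$, and more generally under the assumptions of Proposition \ref{suff}, the switching control with $\mu=c\,\delta^{p'-1}$ stabilizes \eqref{SB} at a rate at least $c\,\delta^{p'}/8$. On the other hand, there are a $\delta$-observable pair and a unit initial state for which every $v\in L^1_{\rm loc}[0,\infty)$ gives
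$$\|y(t)\|\ge\tfrac12\exp\big(-\delta^{p'}\Gamma(\delta)\,t\big),\qquad t\ge0.$$
\end{corollary}

\begin{proof}
The first part is Proposition \ref{suff}. For the second, a mild solution of \eqref{SB} solves \eqref{SL} with $u=vy$, so Theorem \ref{thm1}(i) applies.
\end{proof}

\subsection{An example for constant gains}

\begin{example}\label{ex}
Let $1<p<\infty$, and let $A=\partial_\zeta$ generate the periodic translations on $L^p(0,1)$. Put $c_1(\zeta)=\cos2\pi\zeta$, $s_1(\zeta)=\sin2\pi\zeta$, and
$$B_0y=\Big(\int_0^1y\Big)c_1+2\int_0^1(c_1-s_1)y,\qquad B=\delta I+\tfrac18B_0,\qquad0<\delta\le\tfrac1{16}.$$
We have $\|B_0\|\le4$ and $\int_0^1S(-t)B_0S(t)y\,dt=0$. Since $\langle S(t)z,J(S(t)y)\rangle=\langle z,J(y)\rangle$, the pair $(A,B)$ is $\delta$-observable, with equality in \eqref{obs}.

Let $\omega=2\pi$ and $\beta=\mu/8$. The span of $1,c_1,s_1$ is invariant under $A-\beta B_0$, which acts on it by the matrix
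$$\begin{pmatrix}0&-\beta&\beta\\-\beta&0&\omega\\0&-\omega&0\end{pmatrix}.$$
The characteristic equation $\lambda(\lambda^2+\omega^2)=\beta^2(\lambda+\omega)$ has a positive root. This root satisfies $\lambda(\lambda+\omega)\ge\beta^2$, so $\lambda\ge\min(\beta/2,\beta^2/(2\omega))$. Therefore
$$\omega_0(A-\mu B)\ge\min\Big(\frac\mu{16},\frac{\mu^2}{256\pi}\Big)-\mu\delta.$$
The right side is nonnegative for $\mu\ge256\pi\delta$, and it is at least $-64\pi\delta^2$ for every $\mu>0$.
\end{example}

Together with Proposition \ref{suff}, this shows that the orders given by the proof in \cite{AEO} are sharp when $p\ge2$, where $(h_6)$ holds.

\begin{corollary}
For $2\le p<\infty$ and $0<\delta\le1/16$, we have $\alpha_p(\delta)\asymp\delta$ and $\sigma_p(\delta)\asymp\delta^2$.
\end{corollary}

\begin{remark}
The semigroups in Example \ref{ex} and in Step 1 of the proof of Theorem \ref{thm2} are isometric, so they satisfy \eqref{obs} with $\|y\|^2$ on the right. For the systems of Theorem \ref{thm1} we have proved only the final-state form \eqref{obs}, which is the one assumed in the main theorem of \cite{AEO}. We do not know whether the factor $\Gamma(\delta)$ can be replaced by a constant, and we have not determined the order of $\Sigma_p(\delta)$ for $p>2$.
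\end{remark}

\end{document}
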